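\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{Graham's rearrangement problem for multisets\\ and $\Gamma$-sequenceability in linear degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\Gamma$ be a graph on $\{0,\dots,n\}$ in which $0$ and $n$ are not adjacent. A multiset $A$ of $n$ non-zero elements of an abelian group is $\Gamma$-sequenceable if it can be ordered so that its partial sums properly colour $\Gamma$. The recent progress on Graham's rearrangement conjecture concerns the case in which the elements of $A$ are distinct.

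Here we allow very large multiplicities. We prove that there is an absolute constant $C$ such that $A$ is $\Gamma$-sequenceable whenever $\Gamma$ has maximum degree at most $d$ (where $d\geq2$), no element occurs more than $n/(C\log^{120}d)$ times, and no coset of a subgroup of order less than $Cd$ contains more than $9/10$ of $A$. In $\Z_p$ this covers, for such multiplicities, all degrees $d\leq p/C$, with no upper bound on $n$. The range of $d$ is optimal up to the constant, and the exponent $120$ cannot be replaced by any number smaller than $1$.

In particular, the conclusion of Graham's conjecture holds for every multiset of $n\leq p/C$ non-zero residues whose multiplicities are at most $n/(C\log^{120}n)$.
\end{abstract}

\section{Introduction}
The sequenceability problem asks for an ordering of given group elements whose partial sums do not repeat. Graham \cite{G} conjectured in 1971 that every subset of $\Z_p\setminus\{0\}$ has an ordering whose non-empty partial sums are distinct, and Alspach and Liversidge \cite{AL} posed the problem for abelian groups. For large primes, Graham's conjecture follows by combining the works of Bedert and Kravitz \cite{BK}, of Bedert, Buci\'c, Kravitz, Montgomery and M\"uyesser \cite{BBKMM}, and of Pham and Sauermann \cite{PS}. Kuang and Wang \cite{KW1} and Nguyen, Tran and Vu \cite{NTV} then obtained the same conclusion for all sufficiently large sets of non-zero elements of finite abelian groups, and \cite{KW2} extends it to all finite groups.

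The starting point of this article is the following notion, introduced by Costa in \cite{C1}. We state it for multisets and we include the index $0$.

\begin{defn}
Let $A$ be a multiset of $n\geq1$ non-zero elements of an abelian group $G$, and let $\Gamma$ be a graph on $\{0,\dots,n\}$. We always assume that $\{0,n\}\notin E(\Gamma)$. We call $A$ \emph{$\Gamma$-sequenceable} if it has an ordering whose partial sums $s_0=0,s_1,\dots,s_n$ satisfy $s_i\neq s_j$ for all $\{i,j\}\in E(\Gamma)$. When all pairs other than $\{0,n\}$ are edges, we simply say \emph{sequenceable}.
\end{defn}

Costa proved that a set of $n$ non-zero residues modulo $p$ is $\Gamma$-sequenceable, for graphs on $\{1,\dots,n\}$, if $p>n^2$ and $n$ is large with respect to the maximum degree $d$. For sets, the results above supersede this theorem. However, the Littlewood--Offord inequality behind it holds for arbitrary distributions with small atoms. This suggests a question that those results do not answer: do the elements have to be distinct, or is it enough that none of them is too frequent?

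For multisets the graph $\Gamma$ becomes essential, because $n$ may be far larger than $|G|$. The partial sums have to colour $\Gamma$ properly, so in $\Z_p$ the most we can hope for is to treat all graphs of degree $d<p$. The closest earlier work that we know is \cite{C2}, where Costa studies multisets for the graphs that join the indices at distance at most a given $t$. That paper also considers a weak form of the Buratti--Horak--Rosa conjecture, in which the signs of the elements may be changed. No change of sign is allowed here. Our main result is the following.

\begin{thm}\label{main}
There is an absolute constant $C$ with the following property. Let $d\geq2$ be an integer, and let $A$ be a multiset of $n$ non-zero elements of an abelian group such that:
\begin{itemize}
\item[(a)] every element has multiplicity at most $n/(C\log^{120}d)$;
\item[(b)] every coset of a subgroup of order less than $Cd$ contains at most $9n/10$ elements of $A$, counted with multiplicity.
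\end{itemize}
Then $A$ is $\Gamma$-sequenceable for every graph $\Gamma$ of maximum degree at most $d$.
\end{thm}

In $\Z_p$, condition (b) follows from (a) as soon as $d\leq p/C$. Thus a polylogarithmic number of equally frequent values is enough to reach linear degree, however large $n$ is. Taking $d=n$ gives the conclusion of Graham's conjecture for multisets of size $n\leq p/C$ with multiplicities at most $n/(C\log^{120}n)$. The novelty lies in the repetitions: for large sets the results of \cite{KW1,NTV} need no restriction such as $n\leq p/C$.

Like Pham and Sauermann, we start from a random ordering and repair it locally. Two new difficulties appear. First, a uniformly random ordering has too many coincidences. If $A$ contains each of $\pm1,\dots,\pm K$ equally often, then $t$ consecutive terms sum to zero with probability of order at least $1/(K\sqrt t)$, and the sum of these probabilities over $t$ is large. Second, when $d$ is comparable with $p$, we must expect a constant proportion of the partial sums to need repair, and the repairs interfere with each other.

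The article is structured as follows. In Section 2 we construct a non-uniform random ordering for which the corresponding probability is at most a small multiple of $1/d$ plus $1/(t\log^{20}d)$. The idea of injecting randomness at every scale comes from the unpredictable paths of Benjamini, Pemantle and Peres \cite{BPP} and of H\"aggstr\"om and Mossel \cite{HM}.

In Section 3 we cut this ordering into two decks and look for a suitable riffle shuffle of them. The procedure is modelled on the Lipschitz percolation of Dirr, Dondl, Grimmett, Holroyd and Scheutzow \cite{DDGHS}. In Section 4 we show that its failure forces one of a family of unlikely systems of equations.

Finally, in Section 5, we deduce Theorem \ref{main} by means of the Lov\'asz Local Lemma, which is the only external result that we use. We also show there that, already in $\Z_p$, the exponent $120$ in (a) cannot be lowered below $1$. We make no attempt to optimize the constants.

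\section{Anticoncentration inequalities for a random arrangement}
In Sections 2, 3 and 4 we assume that $n\geq d\geq d_0$, where $d_0$ is a sufficiently large absolute constant, and we set
$$L=\lceil\log d\rceil,\qquad D=2^{713}d,\qquad R=L^{80},\qquad R'=L^{110},\qquad K=L^{120}.$$
We assume that the multiplicities of $A$ are at most $n/K$, and that no coset of a subgroup of order less than $D$ contains more than $9n/10$ elements of $A$. We denote the sum of $A$ by $\sigma$.

We think of the elements of $A$ as $n$ \emph{cards}, and we call the elements of $\Z_n$ \emph{places}. An \emph{arrangement} puts one card on each place, and $c_i$ denotes the value of the card on place $i$. An \emph{arc} is a set of cyclically consecutive places. An \emph{$\ell$-partition} is a partition of $\Z_n$ into arcs whose lengths lie in $[\ell,2\ell)$. One exists for every integer $1\leq\ell\leq n$, and every arc of length at least $4\ell$ contains one of its parts.

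Let $n_1=\lfloor n/2\rfloor$, $n_2=n-n_1$ and $\theta=n_1/n\in[0.45,0.5]$. The place $i$ is \emph{red} if $\lfloor\theta i\rfloor>\lfloor\theta(i-1)\rfloor$, and \emph{blue} otherwise. Any three consecutive places include both colours. Extending an arrangement periodically to $\Z$, we obtain two \emph{decks} $(a_x)_{x\in\Z}$ and $(b_y)_{y\in\Z}$, where $a_{\lfloor\theta i\rfloor}=c_i$ for red $i$ and $b_{i-\lfloor\theta i\rfloor}=c_i$ for blue $i$. Their partial sums $\alpha,\beta:\Z\to G$ are defined by
$$\alpha(0)=\beta(0)=0,\qquad \alpha(x)-\alpha(x-1)=a_x,\qquad \beta(y)-\beta(y-1)=b_y.$$

\begin{defn}
A \emph{system of windows} is a family of $k$ disjoint arcs, where $1\leq k\leq L^5$, each having at most $L^7$ places, such that each of the $k$ \emph{gaps} between them has at least three places. Let $W$ be their union. A set $\cF\subseteq G^W$ has \emph{codimension at least $\rho$} if we can list the places of $W$, and distinguish $\rho$ of them, so that on $\cF$ the value at each distinguished place is a function of the values at the places listed before it.
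\end{defn}

We first need a growth lemma. Its proof is the averaging argument of Erd\H{o}s and Heilbronn \cite{EH}.

\begin{lem}\label{growth}
Let $S,B\subseteq G$ be finite and non-empty. Suppose that $|S|\leq D/2$ and that $B$ lies in no coset of a subgroup of order less than $D$. Then there are $a,a'\in B$ with
$$|S+\{a,a'\}|\geq|S|+\tfrac1{14}\min(|S|,|B|).$$
\end{lem}
\begin{proof}
Let $T=B-B$ and $h=\lceil6|S|/|B|\rceil$. We claim that the $h$-fold sumset $hT$ has at least $2|S|$ elements. If $hT=\langle T\rangle$, then $|hT|\geq D$. Otherwise the Cayley graph of $\langle T\rangle$ generated by $T$ has a geodesic $0=g_0,g_1,\dots,g_h$. The sets $g_{3i}+T$ with $3i<h$ are disjoint subsets of $hT$, so $|hT|\geq h|B|/3\geq2|S|$.

Since $\sum_g|S\cap(S+g)|=|S|^2$, some $g\in hT$ satisfies $|(S+g)\setminus S|\geq|S|/2$. The function $g\mapsto|(S+g)\setminus S|$ is subadditive. Hence at some $a-a'\in T$ its value is at least $|S|/(2h)\geq\min(|S|,|B|)/14$.
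\end{proof}

\begin{thm}\label{anti}
There is a random arrangement, determined by finitely many independent random variables, with the following properties.
\begin{itemize}
\item[(a)] Each variable has a \emph{span}, which is an arc of at most $d$ places. Changing the variable only permutes the cards inside its span.
\item[(b)] In every outcome, no two consecutive cards of a deck sum to $0$, and neither $\alpha$ nor $\beta$ takes a value more than four times on $L^7$ consecutive integers.
\item[(c)] Consider a system of $k$ windows with union $W$. Let $T_1,\dots,T_k$ be its gaps in cyclic order, where $T_k$ is a longest one. If $\cF\subseteq G^W$ has codimension at least $\rho$, and $g_1,\dots,g_{k-1}:G^W\to G$ are any functions, then
$$\PP\Big[c|_W\in\cF\text{ and }\sum_{z\in T_i}c_z=g_i(c|_W)\text{ for all }i<k\Big]\leq16^k\Big(\frac5R\Big)^{\rho}\prod_{i<k}\Big(\frac2D+\frac1{L^{20}|T_i|}\Big).$$
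\end{itemize}
\end{thm}
\begin{proof}
STEP 1: cells and switches. Fix an $R$-partition and an $R'$-partition. A \emph{red cell} is the set of red places in an arc of the first, and a \emph{blue cell} is the set of blue places in an arc of the second. They have at least $R/4$ and $R'/4$ places respectively. Two distinct places are \emph{neighbours} if they lie in the same cell or in consecutive cells of the same colour.

Let $\ell_j=2^jL^{88}$ and $m_j=2^jL$ for $0\leq j\leq J$, where $J$ is the largest index with $\ell_J\leq d/L^6$. For each $j$ fix an $\ell_j$-partition, and call its parts \emph{$j$-arcs}. There are at least $L^6/2$ of them. A \emph{switch} is a triple $(j,I,I')$, where $I$ is a $j$-arc and $I'$ is the $e$-th $j$-arc after $I$, for some $1\leq e\leq3L^5$. Its span runs from the beginning of $I$ to the end of $I'$, and has at most $d/2$ places.

We give each switch $m_j$ red cells whose arcs lie in $I$ and $m_j$ red cells whose arcs lie in $I'$, using no cell twice. To do so, go once around $\Z_n$ and label the red cells periodically with the triples $(j,e,\pm)$, of which there are at most $12L^6$. Every label occurs inside every $j$-arc at least
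$$\frac{\ell_j/(2R)-2}{12L^6}-2\geq m_j$$
times. The switch takes cells labelled $(j,e,-)$ in $I$ and cells labelled $(j,e,+)$ in $I'$. In each of these cells we choose one place, called a \emph{slot}. We pair the $h$-th slot of the switch in $I$ with its $h$-th slot in $I'$. Paired slots are not neighbours, each slot has at most two neighbouring slots, and there are at most $n/R$ slots.

STEP 2: the cards of the switches. Two cards \emph{clash} if their values are equal or opposite. We go through the switches, and through the pairs of slots of each switch, assigning two cards to each pair. A card is available for the current pair if it is unused and clashes with none of the at most eight cards assigned to neighbouring slots. At most $n/R+16n/K<n/10$ cards are unavailable. So the set $B$ of available values has at least $K/2$ elements, and it lies in no coset of a subgroup of order less than $D$.

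Let $S$ be the sumset of the pairs of values already assigned to the current switch, starting from $S=\{0\}$. If $|S|\leq D/2$ we choose the next pair by Lemma \ref{growth}, and otherwise we choose any two available cards. Since $(15/14)^{L/2}>K$, after $\lceil m_j/2\rceil$ steps we have $|S|\geq\min(D/2,K/2)$. Each further step adds at least $K/28$ elements, as long as $|S|\leq D/2$. Hence the final sumset satisfies
\begin{equation}\label{sumset}
|S|\geq\min(D/2,L^{110}m_j)=\min(D/2,L^{23}\ell_j).
\end{equation}

STEP 3: the other cards. We use the exchange argument of Sauer and Spencer \cite{SS}. Regard each slot as holding both cards of its pair. Put the remaining cards on the other places so as to minimize the number of pairs of neighbours that hold clashing cards. We claim that this number is zero.

Otherwise, by Step 2, such a pair contains a place $P$ which is not a slot. Let $a$ be its card. Every place has at most $6R'$ neighbours. So at most $24R'n/K$ cards clash with a card held by a neighbour of $P$. Also, at most $4n/K$ places hold a card of value $\pm a$, and they have at most $24R'n/K$ neighbours. Hence there is a non-slot place $P'\neq P$ which holds none of the former cards and is none of the latter neighbours. After exchanging the cards of $P$ and $P'$, neither place is involved in a clash. This contradicts minimality.

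STEP 4: the random arrangement. For each switch choose a uniformly random element $Z$ of its sumset $S$. By a fixed rule, select one card from each of its pairs so that the selected cards sum to $Z$. Put them in the corresponding slots in $I$, and put the other cards in the paired slots in $I'$. Whatever these choices are, the cards in a cell have distinct values, and neighbours do not hold opposite values.

Call an order of the cards of a cell \emph{regular} if no value occurs three times among $L^7$ consecutive partial sums of the cell, the empty sum included. For a red cell, a uniformly random order fails to be regular with probability at most $(2R+1)L^{14}(5/R)^2<1/2$. The same holds for blue cells, with $R'$ in place of $R$. We now give each cell a uniformly random regular order. This is done by one independent variable for each cell, whose span is the arc of the cell. Property (a) is clear. Property (b) follows because $L^7$ consecutive cards of a deck meet at most two cells.

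STEP 5: proof of (c). The event does not depend on the order in a cell whose arc avoids $W$, and at most $4k$ cells have arcs meeting $W$. At the cost of a factor $2^{4k}$, we may therefore assume that all cells are ordered uniformly, without the regularity condition.

Call a gap \emph{long} if it contains a $j$-arc for some $j$, and \emph{short} otherwise. The gap $T_k$ has at least $(n-L^{12})/L^5\geq4\ell_J$ places, so it contains a $j$-arc for every $j$. For each long gap $T_i$ with $i<k$ we select a switch $(j,I,I')$ as follows. The index $j$ is the largest one for which $T_i$ contains a $j$-arc, $I$ is the last $j$-arc in $T_i$, and $I'$ is the next $j$-arc disjoint from $W$. This is a switch, because at most $2k$ of the $j$-arcs meet $W$. Moreover $I'$ lies in a long gap $T_{i'}$ with $i<i'\leq k$. Let $Z_i$ be the variable of this switch. If $j<J$ then $|T_i|<8\ell_j$, while if $j=J$ then $L^{23}\ell_j\geq D/2$. In both cases \eqref{sumset} gives
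\begin{equation}\label{atom}
\max_{g\in G}\PP[Z_i=g]\leq\frac2D+\frac1{L^{20}|T_i|}.
\end{equation}

Condition on all the switches that were not selected. This fixes the contents of every cell that meets $W$ or a short gap. Reveal the cards of $W$ in the order given by the codimension of $\cF$. Since $|W|\leq L^{12}$, each distinguished place receives the required value with conditional probability at most $5/R$.

Next reveal the short gaps one at a time, ending each of them with a blue place. A short gap has fewer than $4L^{88}$ places, so fewer than $L^{94}$ cards are revealed altogether. Hence a short gap $T_i$ has the required sum with conditional probability at most $5/R'\leq1/(L^{20}|T_i|)$.

Finally, reveal the orders of all the cells that contain no slot of a selected switch. The variables $Z_i$ are independent of everything revealed so far. The sum over a long gap $T_i$ with $i<k$ is now $Z_i$ plus a function of the $Z_{i'}$ with $i'<i$. Revealing the $Z_i$ in increasing order and using \eqref{atom}, we obtain (c).
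\end{proof}

\section{Riffle shuffles}
Fix a graph $\Gamma$ of maximum degree at most $d$, and an arrangement satisfying Theorem \ref{anti}(b). Let $\tilde\Gamma$ be the graph on $\Z$ whose edges are the translates of those of $\Gamma$ by multiples of $n$. Its maximum degree is at most $2d$, and adjacent integers differ by less than $n$.

The \emph{position} of a point $v=(x,y)\in\Z^2$ is $x+y$, its \emph{height} is $x-\theta(x+y)$, and its \emph{norm} is $\max(|x|,|y|)$. We set
$$f(v)=\alpha(x)+\beta(y),\qquad o_i=(\lfloor\theta i\rfloor,\,i-\lfloor\theta i\rfloor).$$
Then $f(o_i)-f(o_{i-1})=c_i$ and $f(v+o_n)=f(v)+\sigma$. Two points $(x,y)$ and $(x',y')$ are \emph{aligned} if $x\equiv x'\pmod{n_1}$ or $y\equiv y'\pmod{n_2}$. Two points are \emph{in conflict} if they are not aligned, their positions are adjacent in $\tilde\Gamma$, and $f$ has the same value on them.

A \emph{riffle} is a function $X:\Z\to\Z$ such that
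$$X(i+1)-X(i)\in\{0,1\}\quad\text{and}\quad X(i+3)-X(i)\in\{1,2\}\qquad\text{for all }i.$$
Its points are the $(X(i),i-X(i))$. It describes an interleaving of the decks that never takes three cards in a row from one deck. The \emph{base} riffle is $i\mapsto\lfloor\theta i\rfloor$. The \emph{tent} of a point $v=(x,y)$ of position $i$ is
$$X_v(i+\delta)=x+1+\begin{cases}\lfloor2\delta/3\rfloor&\text{if }\delta\leq0,\\ \lfloor\delta/3\rfloor&\text{if }\delta\geq0.\end{cases}$$
Its increments are $\dots,0,1,1,0,1,1,0,0,1,0,0,1,\dots$, so it is a riffle. Its point of position $i+\delta$ differs from $v$ by a vector of norm at most $1+|\delta|$ and of height at most $1-|\delta|/10$. The \emph{successors} of $v$ are the points of its tent that have positive height, that is, those strictly above the base.

\begin{defn}
We define disjoint \emph{generations} $V_0,V_1,\ldots\subseteq\Z^2$. Let $V_0=\{o_i:i\in\Z\}$. A point of $V_g$ is \emph{bad} if it is in conflict with a point of $V_0\cup\dots\cup V_g$. The set $V_{g+1}$ consists of the successors of the bad points of $V_g$ that belong to no earlier generation.
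\end{defn}

These sets are invariant under translation by $o_n$. For each bad point we fix a \emph{partner}, namely a point in conflict with it and of the same or an earlier generation. For each $v\in V_g$ we fix a \emph{chain} $v_0,\dots,v_g=v$, where, for $t<g$, the point $v_t\in V_t$ is bad and $v_{t+1}$ is a successor of $v_t$.

Call a sequence $\xi_0=0,\xi_1,\dots,\xi_g$ in $\Z^2$ \emph{admissible} if each $\xi_{t+1}$ lies on the tent of $\xi_t$ and the changes of position $\delta_t$ satisfy $\sum|\delta_t|\leq10g$. Such a sequence is determined by the $\delta_t$, so there are at most $2^g\binom{11g}{g}\leq2^{12g}$ of them. All its terms have norm at most $11g$. A chain starts at height at most $0$ and afterwards has positive height. Therefore every initial segment of a chain, translated so as to start at $0$, is admissible.

We set
$$H=100L^2,$$
and we denote by $E_0$ the event that one of $a_x$, $b_x$, $a_x+a_{x+1}$, $b_x+b_{x+1}$ equals $\sigma$ for some $|x|\leq L^3$.

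\begin{prop}\label{success}
If $V_H=\emptyset$ and $E_0$ does not occur, then $A$ is $\Gamma$-sequenceable.
\end{prop}
\begin{proof}
All generations from the $H$-th on are empty, so all points in the generations have height less than $H$. Let $X$ be the pointwise maximum of the base and of the tents of all bad points. The inequalities defining a riffle are preserved by maxima, so $X$ is a riffle. It satisfies $X(i+n)=X(i)+n_1$.

Each point of $X$ is on the base or is a successor of a bad point, so it belongs to some generation. It is not bad, since the tent of a point passes strictly above that point. Hence no two points of $X$ are in conflict, for otherwise one of them would be bad.

Between positions $0$ and $n$, the riffle uses $n_1$ consecutive red cards and $n_2$ consecutive blue cards. It therefore gives an ordering of $A$. Its partial sums are $s_i=f(P_i)-f(P_0)$, where $P_i$ is the point of $X$ of position $i$. Suppose that $s_i=s_j$ for an edge with $i<j$. Then $P_i$ and $P_j$ are aligned. Say $X(j)-X(i)\in\{0,n_1\}$; the argument for the second coordinate is the same.

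If $X(j)=X(i)$, then $s_j-s_i$ is a blue card or the sum of two consecutive ones, and so it is not zero. If $X(j)=X(i)+n_1$, then all the steps from position $j-n\leq0$ to position $i\geq0$ are blue. There are one or two of them, since $\{0,n\}$ is not an edge. Their cards sum to $\sigma-(s_j-s_i)=\sigma$, and their indices are at most $H+3$ in absolute value. Thus $E_0$ occurs, a contradiction.
\end{proof}

\section{Obstructions and their probabilities}
We now describe the systems of equations that are forced when $V_H\neq\emptyset$.

The \emph{box} of an integer interval $(i,i']$ is the rectangle of $\Z^2$ with opposite corners $o_i$ and $o_{i'}$. If $v$ and $v'$ lie in the box, then $f(v)-f(v')$ is a sum, with coefficients $\pm1$, of cards on distinct places of the interval. This sum is non-empty if $v\neq v'$.

\begin{defn}
A \emph{shape} is a rooted tree with at most $L^5$ nodes, whose root we call the \emph{top}, together with the following data. Each edge $\pi\mu$ carries two vectors $\xi,\xi'\in\Z^2$. There may also be some \emph{links}, each given by two possibly equal nodes $\pi,\nu$, two vectors $\xi,\xi'$ and an integer $\kappa$.

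A \emph{placement} assigns an integer $r_\nu$ to each node $\nu$ so that, for each edge, the positions of $o_{r_\pi}+\xi$ and $o_{r_\mu}+\xi'$ are adjacent in $\tilde\Gamma$. Its \emph{event} is that
$$f(o_{r_\pi}+\xi)=f(o_{r_\mu}+\xi')\ \text{ for each edge},\qquad f(o_{r_\pi}+\xi)=f(o_{r_\nu}+\xi')+\kappa\sigma\ \text{ for each link}.$$
The placement is \emph{scattered} if there are integer intervals $W_\nu$, one for each node, which modulo $n$ form a system of windows, and such that the box of $W_\nu$ contains $o_{r_\nu}$ and all the points attached to $\nu$ in these equations.
\end{defn}

We identify placements that differ by a common multiple of $n$, since they have the same event.

Consider a link of a scattered placement. Together with the path from $\pi$ to $\nu$ in the tree, it forms a cycle. This cycle enters each node $\omega$ of the path at a point $p_\omega$ and leaves it at a point $p'_\omega$, both in the box of $W_\omega$. Given the equations of the edges, the equation of the link is equivalent to the \emph{reduced equation}
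\begin{equation}\label{reduced}
\sum_{\omega}\big(f(p_\omega)-f(p'_\omega)\big)=\kappa\sigma.
\end{equation}
This equation contains only cards of the windows, with coefficients $\pm1$. We say that it \emph{involves} $\omega$ if $p_\omega\neq p'_\omega$. A placement is \emph{$\rho$-scattered} if the windows can be chosen so that the solutions of its reduced equations form a set of codimension at least $\rho$.

\begin{lem}\label{placements}
Let $\gamma=2^{-701}$. Fix a shape with $k$ nodes, one of its nodes $\nu_1$, and the value of $r_{\nu_1}$. For the random arrangement of Theorem \ref{anti}, the events $E$ of the corresponding $\rho$-scattered placements satisfy
$$\sum_E16^k\,\PP[E]\leq2^8\,(5/R)^\rho\,\gamma^{k-1}.$$
\end{lem}
\begin{proof}
The equations of the edges express all the differences $f(o_{r_\nu})-f(o_{r_{\nu'}})$ in terms of the cards of the windows. Hence they prescribe the sum over each gap as a function of those cards.

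The residues of the $r_\nu$ are distinct, and they cut $\Z_n$ into arcs of lengths $t_1,\dots,t_k$, where $t_i\leq|T_i|+2L^7\leq L^7|T_i|$. Set $q(t)=2/D+1/(L^{13}t)$. Since $q$ is decreasing, Theorem \ref{anti}(c) gives
$$\PP[E]\leq16^k(5/R)^\rho\,\frac{q(t_1)\cdots q(t_k)}{q(n)}.$$
List the nodes as $\nu_1,\dots,\nu_k$, so that each one after the first is adjacent to an earlier one, and insert their residues in this order. With one residue the last fraction is $1$. An insertion splits a length $t$ into $t'\leq t''$, and multiplies the fraction by $q(t')q(t'')/q(t)\leq2q(t')$. Here $t'$ is the distance in $\Z_n$ from the new residue to the nearest earlier one.

Given the earlier values, there are at most $2d$ choices for $r_{\nu_i}$. Each residue arises at most twice, so each value of $t'$ arises at most $4k$ times. The sum of $2q(t')$ over these choices is thus at most
$$\frac{8d}{D}+\frac{8k(1+\log2d)}{L^{13}}\leq2^{-709}=2^{-8}\gamma.$$
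Summing over $r_{\nu_k},\dots,r_{\nu_2}$ in turn proves the lemma.
\end{proof}

We need two families of shapes. Let $m(g)$ be the number of binary digits of $g$, with $m(0)=0$. Then $m(g)\leq g<2^{m(g)}\leq2g+1$.

A \emph{pattern} is a finite tree defined recursively. Its first node carries an integer $0\leq g<H$, an \emph{entry vector} of norm at most $11g$, and an admissible sequence $\xi_0,\dots,\xi_{m(g)-1}$, which is empty if $g=0$. For each $t<m(g)$ this node is joined to a further pattern, by an edge that carries $\xi_t$ and the entry vector of that pattern. A shape of \emph{type I} has no links. It is obtained by choosing an admissible sequence $\xi_0,\dots,\xi_H$ and $H/50$ indices $t<H$, and by joining the top in the same way to one pattern for each chosen index.

Let $h_1=H$ and $h_{i+1}=\lfloor\log_2h_i\rfloor$, stopping at the first index $\Delta$ with $h_\Delta=0$. Since $L$ is large, we have $\Delta\leq L/10$ and $\prod_i(22h_i+1)^4\leq L^9$. The tree of a shape of \emph{type II} is a union of $2L$ paths from the top, each of length at most $\Delta$. The vectors on an edge entering depth $i$ have norm at most $11h_i$. The shape has $L$ links, with vectors of norm at most $L^7$ and with $|\kappa|\leq L$.

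\begin{lem}\label{count}
The sum of $\gamma^{k-1}$ over the shapes of type I, where $k$ is the number of nodes, is at most $2^{-H}$. There are at most $L^{70L}$ shapes of type II.
\end{lem}
\begin{proof}
Give a pattern with $k$ nodes the weight $\gamma^k$. There is one choice for the data of its first node when $m(g)=0$. When $m(g)=m\geq1$ there are at most $2^m(22\cdot2^m)^22^{12m}\leq2^{24m}$ choices. By induction on the depth, the total weight of the patterns is at most $2\gamma$, because
$$\gamma\Big(1+\sum_{m\geq1}2^{24m}(2\gamma)^m\Big)\leq2\gamma.$$
So the sum over the shapes of type I is at most $2^{12H}2^H(2\gamma)^{H/50}=2^{-H}$.

For type II we add the paths one at a time. Each is given by the node where it leaves the earlier ones, its length and its vectors. This gives at most $L^5\cdot L\cdot L^9$ choices. For each link there are at most $L^{10}(2L^7+1)^4(2L+1)\leq L^{40}$ choices. The total is at most $L^{30L+40L}$.
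\end{proof}

\begin{prop}\label{witness}
Suppose that an arrangement satisfies Theorem \ref{anti}(b) and that $V_H\neq\emptyset$. Then the event of a scattered placement of type I occurs, or the event of an $L$-scattered placement of type II occurs.
\end{prop}
\begin{proof}
We build a rooted tree $\cT$ in which each node $\nu$ carries a point of some generation. The chain of this point starts at a point $o_{r_\nu}$, and this defines $r_\nu$. The top carries a point of $V_H$, with chain $v_0,\dots,v_H$, and has $H$ children. Any other node has $m(g)$ children, where $g$ is the generation of its point. The children of a node are numbered from $0$. Child number $t$ carries the partner of the point of generation $t$ in the chain of its parent.

Thus each edge records a conflict. At any node, different edges use points of different generations, and hence different points. Child number $t$ carries a point of generation at most $t$. It follows that both points on an edge entering depth $i$ have generation at most $h_i$, and that $\cT$ has depth at most $\Delta$. By induction, the subtree starting at a node of generation $g$, other than the top, has at most $1+\sum_{t<m(g)}2^t=2^{m(g)}$ nodes. So $\cT$ has at most $1+\sum_{t<H}(2t+1)=H^2+1\leq L^5$ nodes. We write $\cT_t$ for the branch starting at child number $t$ of the top.

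Around the residue of each $r_\nu$ take the arc of radius $40H$. Merge arcs that overlap or are separated by fewer than three places. The resulting arcs have at most $(H^2+1)(80H+3)\leq L^7$ places, so they form a system of windows. Let $W_\nu$ be the lift to $\Z$ of a window that contains $r_\nu$. Its box contains the whole chain of $\nu$. Call two nodes \emph{mates} if their windows coincide modulo $n$.

Let $\cS$ be a maximal subtree of $\cT$ that contains the top and contains no two mates. An index $t<H$ is \emph{clean} if $\cT_t\subseteq\cS$. If there are $H/50=2L^2$ clean indices, then the top and their branches give a scattered placement of type I whose event occurs. So we assume that there are fewer.

For each unclean $t$, choose a node $\mu_t\in\cT_t\setminus\cS$ whose parent $\pi_t$ lies in $\cS$. By maximality, $\mu_t$ has a mate $\nu_t\in\cS$, say $W_{\mu_t}=W_{\nu_t}+\kappa_tn$. The values $r_\nu$ at adjacent nodes differ by less than $2n$, so $|\kappa_t|\leq4\Delta+1\leq L$. Let $v$ and $u$ be the points in conflict on the edge $\pi_t\mu_t$. Then $u'_t=u-\kappa_to_n$ lies in the box of $W_{\nu_t}$, it is not aligned with $v$, and
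$$f(v)=f(u'_t)+\kappa_t\sigma.$$
This is a link on $\cS$, which we call link $t$. Any $L$ of these links, together with the paths from the top to their ends, form a scattered placement of type II whose event occurs. It remains to find $L$ links whose reduced equations have codimension at least $L$.

The reduced equation of link $t$ always involves $\pi_t$. If $\nu_t=\pi_t$, this is because $v\neq u'_t$. Otherwise it is because different edges at $\pi_t$ use different points. Let $U$ be the set of indices $t'$ such that some reduced equation involves a node of $\cT_{t'}$. In particular, $t\in U$ whenever $t$ is unclean and $\pi_t$ is not the top.

If $t\notin U$ is unclean, then $\pi_t$ is the top, and its contribution to \eqref{reduced} has the form $f(v_t)-f(w_t)$. Here $w_t=u'_t$ if $\nu_t$ is the top, and $w_t=v_{t'}$ if $\nu_t\in\cT_{t'}$. For $i=1,2$, let $F_i$ be the graph on $\Z$ which, for each such $t$, joins the $i$-th coordinates of $v_t$ and $w_t$ if they are different. We distinguish three cases.

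CASE 1: $|U|\geq2L$. Each reduced equation involves nodes of at most two branches. So we can greedily choose $L$ equations, each involving a branch that the earlier ones do not involve. For each equation in turn, list the places that occur in it and are not yet listed, and distinguish the last one. The coefficients are $\pm1$, so this shows that the codimension is at least $L$.

CASE 2: some $F_i$, say $F_1$, has at least $2L$ non-isolated vertices. Then $F_1$ contains a forest with $L$ edges, and we take the corresponding links. List first all places except the red places of the window of the top, and then list these in their natural order. Given the first group of cards, the equations prescribe $\alpha(x)-\alpha(x')$ along every edge of the forest. If $x_0<\dots<x_e$ are the vertices of a component, they therefore prescribe $\alpha(x_j)-\alpha(x_{j-1})$ for $1\leq j\leq e$. So each of these $a_{x_j}$ is determined by the cards listed before it. Over all components, this gives $L$ distinguished places.

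CASE 3: neither of the previous cases holds. We derive a contradiction. Let $Q_i$ consist of the non-isolated vertices of $F_i$ and of the $i$-th coordinates of the points $v_{t'}$ with $t'\in U$. Then $|Q_i|<4L$. The $v_t$ are distinct, so at most $16L^2$ of them lie in $Q_1\times Q_2$.

Let $t\notin U$ be unclean, with $v_t\notin Q_1\times Q_2$. For some $i$, the $i$-th coordinate of $v_t$ is outside $Q_i$, and so it equals that of $w_t$. Since $v_t$ and $u'_t$ are not aligned, $\nu_t$ is not the top. Thus $\nu_t\in\cT_{t'}$ and $w_t=v_{t'}$ for some $t'$, and $t'\notin U$ by the definition of $Q_i$. The first node of $\cT_{t'}$ lies in $\cS$. If $t'$ were unclean, $\pi_{t'}$ would therefore not be the top, and $t'$ would be in $U$. Hence $t'$ is clean.

Since $t'\notin U$, the reduced equation of link $t$ involves no node of $\cT_{t'}$. This forces $\nu_t$ to be the first node of $\cT_{t'}$, and $u'_t$ to be the partner of $v_{t'}$. Therefore
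$$f(v_t)=f(v_{t'})+\kappa_t\sigma.$$
The positions of the partners of $v_t$ and $v_{t'}$ differ by $\kappa_tn$, and also by less than $3n$, so $|\kappa_t|\leq2$. Recall that $v_t$ shares a coordinate with $v_{t'}$. By Theorem \ref{anti}(b), there are at most eight possibilities for $v_t$ once $t'$ and $\kappa_t$ are given. So each clean index $t'$ accounts for at most $40$ indices $t$. Counting all the indices, we obtain
$$H<2L^2+2L+16L^2+40\cdot2L^2\leq100L^2,$$
which contradicts the definition of $H$.
\end{proof}

\section{$\Gamma$-sequenceability of multisets}
We recall the Lov\'asz Local Lemma \cite[Lemma 5.1.1]{AS}. Suppose that each event $E$ of a finite family is mutually independent of the other events not adjacent to it in a given graph. If there are $x_E\in[0,1)$ with $\PP[E]\leq x_E\prod_{E'\sim E}(1-x_{E'})$ for all $E$, then with positive probability none of the events occurs.

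\begin{proof}[Proof of Theorem \ref{main}]
If $C$ is large, hypothesis (a) implies that $n\geq d_0$. Replace $d$ by $\max(d_0,\min(d,n))$. This is still a bound for the degrees of $\Gamma$, it lies between $d_0$ and $n$, and it is at most $d_0$ times the original $d$. So, for $C$ large enough, the assumptions made at the beginning of Section 2 hold.

Take the random arrangement of Theorem \ref{anti}. Consider the finite family formed by $E_0$, by the events of the scattered placements of type I, and by the events of the $L$-scattered placements of type II. By Propositions \ref{success} and \ref{witness}, it suffices to show that with positive probability none of them occurs.

The event $E_0$ depends on the cards in a single window. It is a union of at most $10L^3$ conditions of codimension at least $1$, so $\PP[E_0]\leq800L^3/R$ by Theorem \ref{anti}(c).

Fix a $d$-partition and call its arcs \emph{zones}. Assign each of the independent variables to a zone that meets its span. An event $E$ with $k$ windows is determined by the cards in the windows and by the sums over the gaps. By Theorem \ref{anti}(a), it is therefore determined by the variables whose spans meet a window. These variables are assigned to the set $\mathcal Z(E)$ of zones within distance $d$ of a window, and $|\mathcal Z(E)|\leq4k$. Join two events if they share a zone, and set $x_E=2^{|\mathcal Z(E)|}\PP[E]$.

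If a given zone belongs to $\mathcal Z(E)$ for the event of a placement, then some $r_\nu$ lies within distance $2d$ of that zone modulo $n$. There are at most $L^5$ choices for $\nu$, and at most $6d$ for the residue of $r_\nu$. By Lemmas \ref{placements} and \ref{count}, the sum of $x_E$ over the events that use this zone is at most
$$16\,\PP[E_0]+6d\,L^5\,2^8\Big(2^{-100L^2}+L^{70L}(5/R)^L\Big)\leq\frac12,$$
where we used $d\leq e^L$ and $R=L^{80}$. It follows that $\prod_{E'\sim E}(1-x_{E'})\geq2^{-|\mathcal Z(E)|}$ for every $E$. So the Local Lemma applies.
\end{proof}

\begin{cor}\label{cases}
There is an absolute constant $C$ such that the following holds. Let $A$ be a multiset of $n\geq2$ non-zero elements of an abelian group $G$, with multiplicities at most $\lambda n$. Let $\Gamma$ have maximum degree at most $d$, where $d\geq2$.
\begin{itemize}
\item[(1)] If $G=\Z_p$ with $p$ prime, $d\leq p/C$ and $\lambda\leq1/(C\log^{120}d)$, then $A$ is $\Gamma$-sequenceable.
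\item[(2)] If $G=\Z_p$ with $p$ prime, $n\leq p/C$ and $\lambda\leq1/(C\log^{120}n)$, then $A$ is sequenceable.
\item[(3)] If $G$ is arbitrary and $\lambda\leq1/(Cd)$, then $A$ is $\Gamma$-sequenceable.
\end{itemize}
\end{cor}
\begin{proof}
In (1), hypothesis (b) of Theorem \ref{main} concerns only the trivial subgroup, so it follows from (a). Statement (2) is the case $d=n$. For (3), note that $\log^{120}d=O(d)$ and that a coset of size $O(d)$ contains $O(d\lambda n)$ elements of $A$. Both hypotheses of Theorem \ref{main} then hold if $C$ is large enough.
\end{proof}

\begin{rem}
Suppose that $A$ lies in a coset $g+N$, where $|N|\leq d$ and $g+N$ has finite order $e$ in $G/N$, and that $n>de$. In any ordering, two of $s_0,s_e,\dots,s_{de}$ coincide. So $A$ is not $\Gamma$-sequenceable when $\Gamma$ is the clique on these indices. This shows that a condition on cosets is needed in Theorem \ref{main}. Taking $N=G$, it also shows that the bounds $d\leq p/C$ in (1) and $\lambda\leq1/(Cd)$ in (3) are optimal up to the value of $C$.
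\end{rem}

One might expect that a small constant $\lambda$ is enough in Corollary \ref{cases}(1). Our last result shows that it is not. From now on, $K$ is an arbitrary positive integer.

\begin{thm}\label{lower}
Let $p\geq K(3K)^{K+1}$ be a prime and let $n\geq2(K+1)p$. There is a graph $\Gamma$ on $\{0,\dots,n\}$, of maximum degree at most $54K^2p^{1-1/(K+1)}$, such that no multiset of $n$ elements of $\{1,\dots,K\}\subseteq\Z_p$ is $\Gamma$-sequenceable.
\end{thm}
\begin{proof}
Let $b$ be the largest multiple of $3K$ with $Kb^{K+1}\leq p$. Then $b\geq\frac12(p/K)^{1/(K+1)}\geq\frac13p^{1/(K+1)}$. Set $\ell_j=Kb^{K-j}$ for $-1\leq j\leq K$. For $0\leq j\leq K$, set $P_j=\ell_{j-1}/(3K)\geq\ell_j$ and
$$M_j=\{2jp+i:\ 0\leq i<2p,\ (i\bmod P_j)<\ell_j\}.$$
Then $|M_j|\leq3p\ell_j/P_j=9Kp/b$. Let $\Gamma$ be the clique on $M_0\cup\dots\cup M_K$, all other vertices being isolated. Its degree satisfies the stated bound.

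Consider any ordering. We construct nested arcs $J_{-1}\supseteq J_0\supseteq\dots\supseteq J_K$ of $\Z_p$ with $|J_j|\geq\ell_j$ such that, for $j\geq0$, any $K$ consecutive residues of $J_j$ include some $s_i$ with $i\in M_j$. Let $J_{-1}$ be any arc of $\ell_{-1}$ residues, and suppose that $J_{j-1}$ has been found.

Each step advances the partial sum by an amount between $1$ and $K$. So, within $p$ steps from the index $2jp$, the partial sum lands on one of the first $K$ residues of $J_{j-1}$. Within fewer than $2P_j\leq p$ further steps, a complete run of $\ell_j$ consecutive indices of $M_j$ is traversed. The partial sums stay in $J_{j-1}$ during this time, because $K+2KP_j\leq\ell_{j-1}$. The arc from the first to the last partial sum of this run can be taken as $J_j$.

Now $K$ consecutive residues of $J_K$ contain a partial sum with index in each of the $K+1$ disjoint sets $M_j$. Two of these partial sums coincide, so the ordering does not properly colour $\Gamma$.
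\end{proof}

Take $K=\lfloor\log p/(3\log\log p)\rfloor$, and let $A$ contain each of $1,\dots,K$ equally often. For large $p$ and $n\geq2(K+1)p$, Theorem \ref{lower} applies and gives a graph of maximum degree $o(p)$, while $\lambda=1/K=(\log p)^{-1+o(1)}$. Hence, whatever the constant $C$ is, the exponent $120$ in Theorem \ref{main} and in Corollary \ref{cases}(1) cannot be replaced by a number smaller than $1$.

This example has $n>p$, so it does not affect Corollary \ref{cases}(2). We do not know whether a small constant $\lambda$ suffices there.

\end{document}
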